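# One Triangle per Element: Cyclic Rules in Two-Variable Logics with Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frontier-one existential rules can be combined with GC², the guarded two-variable fragment with counting, when their heads are tree-shaped. One square-shaped head already makes the combination undecidable [AB15]. We ask how many cycles can be tolerated, and find that the answer is one, provided that it is a triangle.

We show that finite and unrestricted query answering are 2EXPTIME-complete for GC² together with head-non-looping frontier-one rules and *one* sentence ∀x∃y∃z θ, where θ is quantifier-free and uses relations of arity at most two. This yields a decidability dichotomy for finite sets of arity-two heads that repeat no binary relation name. We then remove the guards. Finite and unrestricted satisfiability are decidable for the full counting logic C² with one such sentence, and NEXPTIME-complete when counting bounds are written in unary. Two such sentences are undecidable. As a consequence, we determine all quantifier prefixes for which one prenex sentence over arity-two relations can be added to C² without losing decidability.

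## 1 Introduction

The *query answering problem* (QA) asks whether a conjunctive query holds in every model of some facts and constraints. Two families of constraint languages dominate its study. Description logics offer negation and counting, but the patterns that they can require are trees. Existential rules can require arbitrary patterns, but cannot count.

Amarilli and Benedikt [AB15] studied when the two can be used together. They call a class of rules *destructive* if QA becomes undecidable when it is combined with GC², a logic that subsumes many description logics. They prove that frontier-one rules, which export a single variable, are destructive: a head shaped like a square builds a grid from two functional roles. They recover decidability by requiring heads to be *non-looping*, so that models can be unraveled into trees.

This excludes a rule as ordinary as "every employee has a mentor in the same department":

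$$\mathrm{Emp}(x)\to\exists yz\ \mathrm{Dept}(x,y)\wedge \mathrm{Mentor}(x,z)\wedge \mathrm{Dept}(z,y)\wedge \mathrm{Emp}(z).$$

Unraveling does not preserve this rule, and the rule interacts with counting. If Dept and the inverse of Mentor are functional, and some employee mentors nobody, then some department is infinite.

A given ontology, however, contains only finitely many heads. So *how many cycles, and of what length, does it take to be destructive?* One might expect any cycle to suffice, since rules can fire recursively and the counting constraints are arbitrary. We show that there is an exception.

We begin with negative results (Section 3). For arity-two heads that repeat no binary relation name, one cycle of length at least four is destructive, and so are two triangles. Only cycles connected to the exported variable count.

We then explain why one triangle is different (Section 4). A triangulated grid has two triangles per vertex, whereas one head supplies at most one. This shortage forces every edge-connected family of witness triangles to have treewidth at most 4.

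In Section 5 we deduce that QA and finite QA are 2EXPTIME-complete for GC², head-non-looping frontier-one rules of any arity, and one arity-two sentence $\forall x\exists y\exists z\,\theta$ with $\theta$ quantifier-free. The relations of $\theta$ may be counted, inverted and queried freely. The result covers any number of rules that share one triangular head, and so matches the negative results.

Finally, we show that the exception does not depend on guards (Section 6). The whole of C² with one such sentence has decidable finite and unrestricted satisfiability. Both problems are NEXPTIME-complete for counting bounds in unary.

**Related work.** C² is decidable [GOR97, PST00] and NEXPTIME-complete [PH05]. QA and finite QA are decidable for GC², but not for C² [PH09]. From this line of work we take normal forms, colorings, linear systems and the elimination of short cycles. Kings and courts come from [GKV97].

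Known decidable extensions of these logics add forests [CW16], path-functional dependencies [KPH17] or stronger counting [BLPT26]. The three-variable fragments of [FK23] have no counting. Description graphs [MCHS09] describe cyclic patterns, and obtain decidability through acyclicity and role-separation restrictions, which we do not impose.

The closest result in technique is due to Kotek, Veith and Zuleger [KVZ16]. They decide finite satisfiability of C² together with a monadic second-order sentence on a reduct of bounded treewidth. Like them, we separate a tree-like part from a counting part and reconnect the two using colors. In our setting no width bound is assumed, the union of the witness triangles can have unbounded treewidth, and models may be infinite.

## 2 Preliminaries

**Facts, queries, rules.** Signatures are relational, and *arity-two* means of arity at most two. A *fact* is a conjunction of atoms, read existentially. A *CQ* is an existentially quantified conjunction of atoms, Boolean unless stated otherwise. Given a fact $F$, constraints and a CQ $q$, a *countermodel* satisfies $F$, the constraints and $\neg q$. *QA* asks whether there is no countermodel, and *finite QA* whether there is no finite one. All interpretations may be taken countable.

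A *frontier-one rule* has the form $\forall x\,(b(x)\to h(x))$, where the *body* $b$ and the *head* $h$ are CQs with free variable $x$. For a set $\mathcal H$ of heads, $\mathsf{FR}[\mathcal H]$ is the class of rules with any body and a head in $\mathcal H$.

The *graph* of an arity-two CQ is the simple graph joining distinct variables that share an atom. For a head $h(x)$, we write $G_h$ for the component of $x$.

*Shredding* replaces each atom $R(z_1,\dots,z_n)$ with $n>2$ by $R_1(t,z_1),\dots,R_n(t,z_n)$, for a fresh $t$. A head is *non-looping* if its shredding has an acyclic graph. This covers the heads of [AB15], by their Lemma B.4.

**Arity-two constraints.** C² is two-variable first-order logic with equality and quantifiers $\exists^{\ge n}$, over arity-two relations. In GC², each quantifier is guarded by a binary atom containing both variables, except that plain $\exists$ and $\forall$ may close a formula with one free variable. An arity-two CQ with one free variable and an acyclic graph translates to GC² in polynomial time [AB15, Lemma B.3].

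A *triangle sentence* is a sentence $\forall x\exists y\exists z\,\theta(x,y,z)$, where $\theta$ is quantifier-free over arity-two relations and equality. The *1-type* of an element, and the *2-type* of an ordered pair of distinct elements, list all atoms that hold on them.

**Graphs.** We use two standard facts about countable graphs. A graph of treewidth $w$ has an orientation of out-degree at most $w$. A graph with an orientation of out-degree at most $d$ is $(2d+1)$-colorable.

## 3 Negative Results for Fixed Heads

Call a finite set $\mathcal H$ of arity-two heads *almost acyclic* if the graphs $G_h$ for $h\in\mathcal H$ together contain either no cycle, or exactly one cycle, of length three. The grid construction of [AB15, Theorem 3.3] extends as follows. Proofs for this section are in Appendix A.

**Theorem 3.1.** *Let $\mathcal H$ be a finite set of arity-two heads in which no binary relation name occurs twice. If $\mathcal H$ is not almost acyclic, then QA and finite QA are undecidable for GC² with $\mathsf{FR}[\mathcal H]$.*

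The same grids bound what can be added to C².

**Proposition 3.2.** *Satisfiability and finite satisfiability are undecidable for C² with two triangle sentences. They are also undecidable for C² with one arity-two prenex sentence, for each of the prefixes $\forall\forall\forall$, $\forall\forall\exists$, $\forall\exists\forall$ and $\forall\exists\exists\exists$.*

## 4 From Triangles to Trees

We cut models into pieces of bounded treewidth, and then show how to decide whether a suitable collection of pieces exists. The routine proofs of this section are in Appendix B.

**Normal form.** A *normal form* $\Psi$ is given by quantifier-free formulas $\alpha(x,y)$ and $\theta(x,y,z)$, and binary relations $f_1,\dots,f_m$. It asserts that:

- each $f_i$ is a total function without fixed points, and $f_1(a)\ne f_2(a)$ for all $a$;
- $\alpha(a,b)$ holds for all $a,b$;
- $\theta(a,f_1(a),f_2(a))$ holds for all $a$.

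It is *guarded* if $\alpha$ is true of any two distinct elements that share no atom.

**Lemma 4.1.** *Given a C² sentence with counting bounds in unary and a triangle sentence, one can compute in polynomial time a normal form $\Psi$ such that the reducts of the models of $\Psi$ are exactly their common models with at least three elements. If the first sentence is a GC² sentence $\forall x\,\psi(x)$ and $\psi$ has no closed subformula, then $\Psi$ is guarded.*

**Patches and kits.** Fix a normal form $\Psi$.

**Definition 4.2.** A *patch* is a countable interpretation together with a simple graph on its domain. The members of the domain are called *ports*. Every atom on two distinct ports must lie on an edge, and:

1. each $f_i$ is a partial function without fixed points; we write $I(u)$ for the set of $i$ such that $f_i(u)$ is defined;
2. $\alpha(u,v)$ holds whenever $u=v$ or $uv$ is an edge;
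3. if $I(u)$ meets $\{1,2\}$, then $u,f_1(u),f_2(u)$ exist, form a triangle of the graph, and satisfy $\theta$.

A port $u$ is a *guest* if $1\notin I(u)$, and *idle* if $I(u)=\emptyset$.

A *kit* is a nonempty countable family of disjoint patches, with a map $\rho$ from the ports onto a set of *elements*. We say that $u$ lies *over* $\rho(u)$. Ports over one element must have the same 1-type. For every element $a$ and every $i$, exactly one port $u$ over $a$ must have $i\in I(u)$.

A kit is *simple* if no edge has both ends over one element, and edges over the same pair of elements carry the same atoms. The image under $\rho$ of a simple kit, its *gluing*, satisfies all of $\Psi$, except that $\alpha$ may fail on distinct elements that are not joined by an edge. In particular, the gluing is a model if $\Psi$ is guarded.

Conversely, let $\mathcal I\models\Psi$. Each element $a$ *owns* the triangle $\{a,f_1(a),f_2(a)\}$. Group these triangles into connected classes, two triangles being adjacent when they share an edge. For each class, make a patch from a fresh copy of its vertices and edges, with the atoms that $\mathcal I$ has on them. Make a one-edge patch for each pair $\{a,f_i(a)\}$ not yet covered. The result is *the kit of* $\mathcal I$. Its distinct edges lie over distinct pairs.

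**Lemma 4.3 (Triangle Lemma).** *Every patch in the kit of a model has treewidth at most 4 and at most two guests.*

*Proof.* This is clear for one-edge patches. Otherwise, enumerate the distinct triangles of the class as $T_1,T_2,\dots$, so that each $T_n$ with $n>1$ shares an edge with some earlier $T_{p(n)}$. Call the remaining vertex of $T_n$ its *apex*. Put

$$d_n=|T_1\cup\dots\cup T_n|-n.$$

Then $d_1=2$. The value stays the same when the apex is a new vertex, and drops by one otherwise.

Each element owns only one triangle, so $T_1\cup\dots\cup T_n$ contains at least $n$ owners of these triangles. Hence $d_n\ge0$, and this union contains at most $d_n\le2$ guests. This proves the second claim.

Moreover, there are at most two steps whose apex is not new. Let $Y$ be the set of those apexes. Give $n$ the bag $T_n\cup Y$ and the parent $p(n)$. If a vertex outside $Y$ occurs in $T_n$ and in some earlier triangle, then it is not the apex of $T_n$, so it occurs in $T_{p(n)}$. We therefore have a tree decomposition with bags of size at most 5. ∎

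**Finding kits.** A patch of treewidth at most $w$ is described by a *code*. This is a tree decomposition in which each node has zero or two children, and the ports of each bag occupy *slots* $0,\dots,w$. The label of a node lists the atoms and edges of its bag, the sets $I(u)$, and the slots inherited from the parent. Each port is *born* at the highest node that contains it.

**Lemma 4.4.** *The codes of patches of treewidth at most $w$ are recognized by a Büchi tree automaton computable in time $2^{\mathrm{poly}(w,|\Psi|)}$, where $|\Psi|$ includes the signature.*

The *sort* of a port $u$ is the pair $(\pi,I(u))$, where $\pi$ is its 1-type. Suppose that a nonempty family of patches has $n_{\pi,S}$ ports of sort $(\pi,S)$. In a kit, the non-idle ports over an element induce a partition $\mathcal P$ of $\{1,\dots,m\}$. So the family can be made into a kit exactly when there are numbers $e_{\pi,\mathcal P}\in\mathbb N\cup\{\infty\}$, counting elements, such that

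$$n_{\pi,S}=\sum_{\mathcal P\ni S}e_{\pi,\mathcal P}\quad(S\neq\emptyset),\qquad\qquad n_{\pi,\emptyset}>0\ \Rightarrow\ \sum_{\mathcal P}e_{\pi,\mathcal P}>0.\tag{$*$}$$

Let $\mathcal A$ be a Büchi automaton that accepts only codes of patches. An *$\mathcal A$-kit* is a kit given by accepted codes. It is *finite* if it has finitely many codes, all finite. Below, the input includes $\mathcal A$ and the system $(*)$ written out.

**Proposition 4.5.** *For both finite and arbitrary kits:*

*(a) given sets $\Pi_1,\dots,\Pi_r$ of 1-types, it is in NP to decide whether some $\mathcal A$-kit has, for each $j$, at most one element with 1-type in $\Pi_j$;*

*(b) given a set of labels, it is in PTIME to decide whether some $\mathcal A$-kit uses one of them.*

A kit found in this way need not be simple. The next two sections deal with this in different ways.

## 5 Query Answering with One Triangle

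**Theorem 5.1.** *QA and finite QA are 2EXPTIME-complete for constraints consisting of GC² sentences, frontier-one rules of any arity with non-looping heads, and one triangle sentence. Counting bounds may be written in binary.*

Hardness holds already for the description logic $\mathcal{ALCI}$ [Lut08], where QA and finite QA coincide [BGO14]. We prove the upper bounds together.

**Eliminating the rules.** Shred the fact, the rules and the query. Mark their original variables with a fresh unary relation Elt, and relativize the other constraints to Elt. A countermodel of the old instance gives one of the new instance by adding an element for each higher-arity tuple. Conversely, restrict to Elt, and let $R(a_1,\dots,a_n)$ hold when some $t$ satisfies all the $R_i(t,a_i)$. Both translations preserve finiteness.

Each head is now equivalent to a GC² formula $\eta(x)$. Replace the rule $b(x)\to\eta(x)$ by the sentence $\forall x\,(\eta(x)\vee B(x))$, with $B$ fresh, and *forbid* the CQ $\exists x\,(b(x)\wedge B(x))$. Also forbid $q$.

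Next, branch over exponentially many choices. For each forbidden CQ, choose a connected component that is to fail. Choose the truth values of the closed subformulas $\exists x\,\psi(x)$ of the GC² constraints, and substitute them. Enforce a false one by $\forall x\,\neg\psi(x)$. Enforce a true one by adding a fresh atom $P(z)$ to the fact, together with $\forall x\,(P(x)\to\psi(x))$.

All remaining requirements are preserved by disjoint unions, so we may assume that there are three elements. Lemma 4.1 gives a guarded normal form $\Psi$ of exponential size. We must decide whether $F\wedge\Psi$ has a (finite) model that avoids some connected CQs, each with at most $k$ atoms.

**Testing queries inside patches.** Let $\mathcal U$ be the set of connected CQs $p(x)$ with one free variable and at most $k$ atoms, over the relation names of the forbidden CQs. It has exponential size. Add a unary relation $U_p$ for each $p\in\mathcal U$.

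**Definition 5.2.** A *splitting* of $p(x)$ consists of a set $V\ni x$ of its variables and a partition of its atoms into $p_0,p_1,\dots,p_r$. The part $p_0$ uses only variables of $V$. Each other part $p_j$ is connected, has exactly one variable $y_j$ in $V$, and shares no other variable with another part.

A patch is *closed* if it satisfies

$$p_0\wedge U_{p_1}(y_1)\wedge\dots\wedge U_{p_r}(y_r)\to U_p(x)$$

for all splittings, and $U_p$ is empty whenever a forbidden CQ has a homomorphism to $p$.

Let $w$ be the number of variables of $F$, plus 4.

**Proposition 5.3.** *$F\wedge\Psi$ has a (finite) model avoiding the forbidden CQs iff there is a (finite) kit of closed patches, with codes of width at most $w$, in which some bag contains a match of $F$.*

*Proof.* Given a model, interpret each $U_p$ by the answers to $p$, and take the kit of the resulting model. Let $W$ be the image of a match of $F$. Add a one-edge patch for each uncovered pair of distinct elements of $W$. Merge the finitely many patches that have an edge over a pair in $W$, identifying ports over the same element of $W$.

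The merged patch has treewidth at most $w$: join the decompositions given by the Triangle Lemma, and add $W$ to every bag. All patches are closed, because $\rho$ is a homomorphism that preserves 1-types.

Conversely, take such a kit. Its *incidence multigraph* has the patches and the elements as vertices, and an edge for each port, joining its patch to its element. Take a cover of this multigraph with girth greater than $2k+4$. In the infinite case the universal cover will do. In the finite case a finite such cover exists, by residual finiteness of free groups.

The cover describes a new kit made of copies of the old patches. In it, no patch has two ports over one element, and no two patches share two elements. So it is simple, and its gluing $\mathcal J$ satisfies $F\wedge\Psi$.

We claim that if $p\in\mathcal U$ has an injective match in $\mathcal J$ sending $x$ to $a$, then $U_p(a)$ holds. This suffices, since the image of a match of a forbidden CQ would be such a $p$.

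We use induction on the number of atoms, identifying $p$ with its image. If $x$ is the only variable, use the splitting $p_0=p$ at any port over $a$. Otherwise, some atom of $p$ lies on an edge at $a$, belonging to a patch $P$. Let $p_0$ be the component of $x$ among the atoms of $p$ that lie on edges of $P$, and let $V$ be its variables. Let $p_1,\dots,p_r$ be the components of the remaining atoms. Each of them meets $V$.

Suppose that some $p_j$ met $V$ twice. A shortest path in $p_j$ between distinct variables of $V$ starts with an edge outside $P$. Together with a path in $p_0$, it forms a cycle of length at most $k$ that uses at least two patches. Listing the patches along this cycle, and the elements where they change, gives a closed non-backtracking walk of length at most $2k$ in the incidence multigraph. This contradicts the girth.

So we have a splitting. The induction hypothesis gives each $U_{p_j}(y_j)$, and closedness of $P$ gives $U_p(a)$. ∎

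Closedness excludes exponentially many patterns of polynomial size, each a conjunction of atoms and at most one negated unary atom. A *partial match* at a node of a code is a subset of a pattern, with slots assigned to some of its variables, including all those shared with the rest of the pattern. The partial matches realized below a node are generated by four rules: match a literal in the bag, import a partial match from a child along inherited slots, join two compatible ones, and forget a variable that is no longer shared.

An automaton can therefore check closedness by guessing, at each node, a set of partial matches that obeys these rules and contains no complete match. Its product with the automaton of Lemma 4.4 has doubly exponential size, as does $(*)$. Proposition 4.5(b) completes the proof of Theorem 5.1.

**The dichotomy.** We can now answer the question of the introduction.

**Theorem 5.4.** *Let $\mathcal H$ be a finite set of arity-two heads. If $\mathcal H$ is almost acyclic, then QA and finite QA are in 2EXPTIME for GC² with $\mathsf{FR}[\mathcal H]$, even together with all frontier-one rules with non-looping heads. Otherwise, provided that no binary relation name occurs twice in $\mathcal H$, both problems are undecidable.*

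*Proof.* The second part is Theorem 3.1. For the first, the components of a head $h$ other than $G_h$ form a Boolean CQ. Guess whether it holds. If so, move it from the head to the fact. If not, replace the head by a unary atom whose relation is declared empty.

Now suppose that a head has a triangle. Deleting the three edges leaves three trees, attached at corners $t,y,z$, where the tree at $t$ contains the free variable. Define fresh unary relations $U,V$ in GC² by the trees at $y$ and $z$. In every rule with this head, replace it by the tree at $t$ together with a fresh atom $A(t)$. Add the single triangle sentence

$$\forall t\,\exists y\,\exists z\ \big(A(t)\to\gamma(t,y,z)\wedge U(y)\wedge V(z)\big),$$

where $\gamma$ consists of the atoms on the deleted edges. Then apply Theorem 5.1. ∎

Two triangular heads on six distinct relation names now give the following.

**Corollary 5.5.** *There are two non-destructive classes of frontier-one rules whose union is destructive. Hence there is no largest non-destructive class of frontier-one rules.*

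## 6 Removing the Guards

As QA is undecidable for C² alone, we now consider satisfiability.

**Theorem 6.1.** *Satisfiability and finite satisfiability are decidable for conjunctions of a C² sentence and one triangle sentence. Both are NEXPTIME-complete when counting bounds are written in unary.*

**Corollary 6.2.** *Fix a quantifier prefix. Satisfiability of C² with one arity-two prenex sentence having this prefix is decidable iff the prefix belongs to $\exists^*$, $\exists^*\forall$, $\exists^*\forall\forall$, $\exists^*\forall\exists$ or $\exists^*\forall\exists\exists$. The same holds for finite satisfiability.*

*Proof.* Replace leading existential variables by singleton unary relations. Atoms involving these variables become C²-definable unary conditions, which can be named by fresh relations. What remains is a C² sentence or a triangle sentence. Every other prefix contains, as a subsequence, one of those in Proposition 3.2. ∎

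Hardness in Theorem 6.1 is inherited from C². For the upper bound, we test domains of size at most two directly, and otherwise work with a normal form $\Psi$. Covers are no longer available, since C² can bound the number of elements of a 1-type. We will instead mark the elements so that simplicity of a kit follows from local conditions.

The obstacle is that an element can lie under arbitrarily many idle ports. Thus arbitrarily many elements can be pairwise successors of a common element, and no bounded set of marks separates them. We overcome this by moving all idle ports onto exponentially many elements.

**Preparing the model.** Take a model $\mathcal I$ of $\Psi$ and its kit. Orient each patch with out-degree at most 4, and reverse the edges that go from idle to non-idle ports. Idle ports are guests, so each non-idle port now has out-degree at most 6. Each element has at most $m$ non-idle ports. We can therefore list the targets of their outgoing edges by $6m$ new functions, padded with $f_1$.

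Add these functions to $\Psi$, without changing $\alpha$ or $\theta$, and write $m$ for the new total. The graphs of the patches and the idle ports are unchanged. Every edge is now either a *function edge*, carrying some $f_i$, or a *free edge*, joining two idle ports. A port lies on at most one free edge.

Let $X$ consist of the elements and the idle ports. Represent each non-idle port in $X$ by its element, and extend $\rho$ by the identity on elements. For $x\in X$, let $g_i(x)\in X$ represent the target of the unique $f_i$-atom that leaves a port over $\rho(x)$. Thus $g_i=g_i\rho$ and $\rho g_i=f_i\rho$.

Two distinct members of $X$ are *siblings* if they are $g_i(a)$ and $g_j(a)$ for some element $a$. Siblings have different images under $\rho$, because each pair of elements lies under at most one edge.

**Lemma 6.3.** *The sibling graph has an orientation of out-degree at most $D=2m^2+5m(m+1)$.*

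*Proof.* Consider siblings $x=g_i(a)$ and $y=g_j(a)$. Suppose first that one of the two atoms leaves a guest, say the atom leading to $x$. Orient the pair from $x$ to $y$. Now $x$ represents at most $m$ ports, the patch of each has at most two guests, and the element of each guest has at most $m$ successors. This contributes at most $2m^2$ to the out-degree of $x$.

Otherwise, both atoms leave the unique non-guest port over $a$, so they lie in one patch. Add to each bag of that patch the $f_i$-successors of its ports. The result is still a tree decomposition, since each port already shares a bag with each of its successors. Its bags have size at most $5(m+1)$, and the two targets share a bag. So these pairs can be oriented with out-degree at most $5(m+1)$ per port. ∎

Let $s_1(x),\dots,s_D(x)$ list the out-neighbors of $x$ in this orientation, padded with $g_1(x)$.

Give all elements the color $c=0$. Give the idle ports positive colors, so that $c(u)\ne c(y)$ for every idle port $u$ and every $y$ of one of the forms

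$$s_j(u),\qquad g_i(g_j(u)),\qquad g_i(v)\ \text{ where $uv$ is a free edge}.\tag{C}$$

None of these $y$ equals $u$. The first lies over a different element. If the second were $u$, then $u$ would be an end of the edge over $\{\rho(u),f_j(\rho(u))\}$, giving $j\in I(u)$. If the third were $u$, then $uv$ would carry $f_i$. So $O(m^2)$ colors suffice.

The *kind* of an element $a$ consists of its 1-type and all the colors $c(g_i(a))$ and $c(g_i(g_j(a)))$. Its *tuple* $t(a)$ lists all the $s_j(a)$, $g_i(a)$ and $f_i(a)$, and has length $\ell=D+2m$. No entry of $t(a)$ lies over $a$.

**Moving the idle ports.** We use a variant of the sunflower argument [ER60], proved in Appendix C.

**Lemma 6.4.** *Let each member of a set carry a tuple of length $\ell$, let $b,Z\ge1$, and put $K=(b\ell+1)^\ell$. The set can be partitioned into a remainder of at most $KbZ$ members and at most $K$ cells, with the following property. Each cell has a set $J$ of coordinates on which all its members agree, and contains $Z$ disjoint batches. A batch is a set of $b$ members that pairwise differ in every coordinate outside $J$.*

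The *demand* of an idle port $u$ is its color, together with the 2-type of $(u,v)$ if there is a free edge $uv$. Let $Z$ be the number of possible demands, and let $b=\ell+D+2m+2$.

A *king* is an element whose 1-type has at most $2m+1$ realizations. Put the kings and their $f_i$-images in a set $N$. Apply Lemma 6.4 to the other elements, separately for each kind, and add the remainders to $N$. In each cell, assign a different batch to each demand. The union $M$ of $N$ and these batches has size $2^{\mathrm{poly}(|\Psi|)}$.

Call an idle port $u$ *moved* if $\rho(u)\notin N$. We place it over a member $\rho'(u)$ of the batch assigned to its demand in the cell of $\rho(u)$. Elsewhere we set $\rho'=\rho$. We require that:

- **(M1)** for moved $u$, the port $u$ does not occur in $t(\rho'(u))$, and $\rho'(u)$ is none of the $s_j(u)$;
- **(M2)** for each free edge $uv$, the elements $\rho'(u)$ and $\rho'(v)$ are distinct, and neither is an $f_i$-image of the other in $\mathcal I$.

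To see that this is possible, note first that $u$ does not occur in $t(\rho(u))$. So it is not the common value of a coordinate in $J$, and (M1) excludes at most $\ell+D$ members of the batch.

Condition (M2) holds for $\rho$, and we maintain it by moving the ends of a free edge one at a time. Let $a$ be the current position of the other end. We must avoid $a$, its $m$ images, and the members $a'$ with $f_i(a')=a$. Since $f_i(\rho(u))\ne a$, the batch contains at most one such $a'$ for each $i$. In total, fewer than $b$ members are excluded.

**Lemma 6.5 (Rerouting).** *With the map $\rho'$, the patches form a simple kit in which all idle ports lie over $M$. Moreover, a function edge shares its pair of elements with no other edge.*

*Proof.* We use three consequences of the construction. The elements $\rho(x)$ and $\rho'(x)$ always have the same kind. Unmoved idle ports lie over $N$, and hence in no batch. Moved ports placed over the same element have the same demand.

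In particular, we have a kit with all idle ports over $M$. No free edge collapses to one element, by (M2). No function edge from $a$ to $g_i(a)$ does, by (M1).

Suppose that two distinct function edges lie over the same pair. Say that they go from $a$ to $x=g_i(a)$, and from $a'$ to $y=g_j(a')$. They lay over different pairs under $\rho$, so we may assume that $x$ is moved.

- If $a=a'$, then $x$ and $y$ are siblings with $\rho'(x)=\rho'(y)$. By (C) they have different colors, so $y$ is not moved. It is not an unmoved idle port either. So $y$ is the element $\rho'(x)$. Either orientation of this sibling pair contradicts (M1).
- If $a\neq a'$, then $\rho'(x)=a'$ and $\rho'(y)=a$. Using equality of kinds twice, we get
$$c(x)=c(g_i(a))=c(g_i(y))=c(g_i(g_j(a')))=c(g_i(g_j(x))),$$
which contradicts (C).

Suppose next that a free edge $uv$ and a function edge from $a$ to $x=g_i(a)$ satisfy $\rho'(u)=a$ and $\rho'(v)=\rho'(x)$. If $x$ is unmoved, this contradicts (M2). Otherwise $v$ is moved too, and $c(v)=c(x)=c(g_i(a))=c(g_i(u))$. This contradicts (C) for $v$.

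Finally, if two distinct free edges lie over one pair, then some end is moved. The corresponding end of the other edge is then moved with the same demand. So the two edges carry the same atoms. ∎

**Making simplicity local.** Write $f'_i=\rho'g_i$ for the functions of the new kit. Give each element of $M$ a private mark, called a *name*. Mark the other elements with $O(m^2)$ further marks, so that $a$ is marked differently from every element other than $a$ among the $f'_i(a)$, $f'_i(f'_j(a))$ and $s_j(a)$.

Let $\mu(a)$ be the mark of $a$, and let $\mu_i(a)=\mu(f'_i(a))$. Record these values in the 1-types of the ports over $a$, using polynomially many new unary relations. Call a 2-type *silent* if it has no $f_i$-atom and satisfies $\alpha$ in both directions.

**Definition 6.6.** A kit whose 1-types specify values $\mu,\mu_1,\dots,\mu_m$ is *tidy* if:

1. each name is the mark of at most one element;
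2. for each edge $uv$, taken in either direction, $\mu(u)\ne\mu(v)$, and $f_i(u,v)$ holds iff $\mu_i(u)=\mu(v)$;
3. each edge without $f_i$-atoms has names at both ends, and these names determine its atoms;
4. for any two 1-types in use, possibly equal, that are not marked with the same name, either one is marked with a name recorded by some $\mu_i$ of the other, or they extend to a silent 2-type.

**Proposition 6.7.** *$\Psi$ has a (finite) model iff there is a (finite) tidy kit whose patches have treewidth at most 4.*

*Proof.* We first check that the kit just constructed is tidy. Condition 1 holds by definition, and condition 3 by Lemma 6.5.

In condition 2, only the "if" direction needs an argument. Let $u,v$ lie over $a,a'$, and suppose that $e=f'_i(a)$ has the same mark as $a'$. We claim that $e=a'$. This is clear if either is in $M$. Otherwise $e=g_i(a)$ and $v$ is not idle, so $uv$ is a function edge. If it leaves $u$, then $a'$ and $e$ are equal or siblings. If it leaves $v$, then $e=f'_i(f'_j(a'))$ for some $j$. In both cases the marking forces $e=a'$. By Lemma 6.5, the $f_i$-atom leaving $a$ then lies on $uv$.

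For condition 4, take elements $a,a'$ with the given 1-types. Suppose first that neither is a king. In $\mathcal I$, a set of $n$ elements contains at most $mn$ pairs joined by a function. We have $\binom{2m+2}{2}>m(2m+2)$ and $(2m+2)^2>m(4m+4)$. So $\mathcal I$ has a silent pair with the required original 1-types, whether these are equal or different.

Now suppose that $a$ is a king. It has a name, so $a'\ne a$. Either the pair is silent in $\mathcal I$, or some $f_i$ joins it. In the latter case the target lies in $N$. Its port was therefore not moved, and its name is recorded by $\mu_i$.

Conversely, take a tidy kit. By condition 2, no edge collapses. Consider two edges over the same pair. If one carries $f_i$, then by condition 2 so does the other, in the same direction. They are then the same edge, since a kit has only one $f_i$-atom leaving each element. Otherwise they carry the same atoms, by condition 3. So the kit is simple.

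In its gluing, consider distinct elements not joined by an edge. By conditions 1 and 2, they do not have the same name, and neither records a name of the other. Condition 4 thus supplies a silent 2-type for them. Filling all such pairs in this way gives a model of $\Psi$. ∎

To decide (finite) satisfiability, guess the set of 1-types in use and the table of condition 3, and check condition 4. Restrict the labels of the automaton of Lemma 4.4, with $w=4$, to these 1-types and to edges that obey conditions 2 and 3. Condition 1 has the form allowed by Proposition 4.5(a). All these objects have exponential size, so the algorithm runs in NEXPTIME. This proves Theorem 6.1.

## 7 Conclusion

Two-variable logics with counting tolerate one triangle per element, and they tolerate neither a second triangle nor a square. Whether a set of frontier-one rules is destructive therefore depends on the total number of cycles in its heads, and cannot be decided by inspecting each head separately.

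Our dichotomy assumes distinct binary relation names on its negative side. Without this assumption a cyclic head may fold onto a tree, and we have not classified such heads. For C² with counting bounds in binary, our proof gives only a 2NEXPTIME upper bound. We have also not addressed data complexity, or the higher-arity functional dependencies of [AB15].

## A Proofs for Section 3: Negative Results for Fixed Heads

It is undecidable whether a tiling system tiles $\mathbb Z^2$ [Ber66], and whether it tiles some finite torus [GK72]. Given a tiling system, let $\Sigma_0$ be GC² constraints on fresh relations saying that:

- $e,r,d,s$ and their inverses are functional, and each restricts to a permutation of a unary relation $A$;
- $e$ is the identity on $A$;
- each element of $A$ carries exactly one tile, and tiles match horizontally along $r$ and vertically along $d$.

If $A$ is nonempty and $r,d$ commute on it, we obtain a tiling, which is periodic if $A$ is finite. Conversely, a tiling of the plane or of a torus gives a *standard model*. There $A$ is the whole domain, and $e,r,d,s$ are the translations by $(0,0),(1,0),(0,1),(1,1)$.

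### A.1 Proof of Theorem 3.1

Use the fact $A(z)$, the rules $A(x)\to h(x)$ for $h\in\mathcal H$, the constraints $\Sigma_0$, and a query on an unused relation.

To *pin* an oriented edge $u\to v$ of some $G_h$ to $g\in\{e,r,d,s\}$, choose an atom on that edge. Add the inclusion $R\subseteq g$ if the atom is $R(u,v)$, and $R^{-1}\subseteq g$ if it is $R(v,u)$. We choose pins that force $r$ and $d$ to commute. We also choose positions $P(v)\in\mathbb Z^2$ such that $P(v)-P(u)$ is the vector of $g$ for each pin. Unspecified positions are $(0,0)$.

Suppose first that some $G_h$ has a cycle $v_0,v_1,\dots,v_n=v_0$ with $n\ge4$. Choose $v_0$ as the end of a shortest path from $x$ to the cycle. Pin $v_0\to v_1$ and $v_3\to v_2$ to $r$. Pin $v_1\to v_2$ and $v_4\to v_3$ to $d$. Pin the path and the rest of the cycle to $e$. A match of $h$ at $a\in A$ then sends $v_2$ to both $d(r(a))$ and $r(d(a))$. Give $v_1,v_2,v_3$ the positions $(1,0),(1,1),(0,1)$.

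Otherwise all cycles are triangles, and there are at least two. No two share an edge, as this would create a cycle of length four. On one triangle, pin $t\to u$, $u\to v$, $t\to v$ to $r,d,s$. On another, pin the corresponding edges to $d,r,s$. Pin all other edges of the $G_h$ to $e$. The vectors sum to zero around every cycle, so suitable positions exist.

In any model, the image of $t$ in a match at $a$ is obtained from $a$ by a fixed permutation of $A$. It thus ranges over all of $A$, which gives $d\circ r=s$ on $A$. The second triangle likewise gives $r\circ d=s$.

In both cases, expand a standard model as follows. Make the unary relations of $\mathcal H$ true everywhere. Interpret the relation of each atom $R(u,v)$ as translation by $P(v)-P(u)$, which is well defined because $R$ occurs only once. All pins hold, and $v\mapsto a+P(v)-P(x)$ is a match of each head at $a$. So a countermodel exists iff the plane can be tiled, and a finite one exists iff a torus can. ∎

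### A.2 Proof of Proposition 3.2

Add $\forall x\,A(x)$ to $\Sigma_0$. Each of the following holds in the standard models and forces $r,d$ to commute:

- $\forall x\exists y\exists z\,(r(x,y)\wedge d(y,z)\wedge s(x,z))$, together with the same sentence with $r,d$ exchanged;
- $\forall x\exists y\exists y'\exists z\,(r(x,y)\wedge d(y,z)\wedge d(x,y')\wedge r(y',z))$;
- $\forall x\forall y\forall z\,\big(((r(x,y)\wedge d(y,z))\vee(d(x,y)\wedge r(y,z)))\to s(x,z)\big)$;
- $s(x,z)\wedge(r(x,y)\to d(y,z))\wedge(d(x,y)\to r(y,z))$, under either of the prefixes $\forall x\forall y\exists z$ and $\forall x\exists z\forall y$. ∎

## B Proofs for Section 4: From Triangles to Trees

### B.1 Proof of Lemma 4.1

On domains with at least three elements, replace $\theta$ by the disjunction of the $\theta(x,s,t)$ for $s,t\in\{x,y,z\}$. The witnesses can then be chosen distinct from each other and from $x$. Name them $f_1(x)$ and $f_2(x)$.

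Write the C² sentence as $\forall x\,\psi(x)$, with all other quantifiers of the form $\exists^{\geq n}$, $n\ge1$. Repeatedly replace an innermost subformula $\exists^{\ge n}y\,\chi(x,y)$ by a fresh atom $P(x)$. The variable $x$ need not occur in $\chi$. Introduce unary relations $U_1,\dots,U_n$ and functions $h_1,\dots,h_n$, and write $\gamma_j$ for $U_j(x)\wedge h_j(x,y)$. Add the following to $\alpha$, with $U_0$ read as true:

- if $x\ne y$: each $\gamma_j$ implies $\chi$, at most one $\gamma_j$ holds, and $\chi\wedge\neg U_n(x)$ implies some $\gamma_j$;
- if $x=y$: each $U_{j+1}(x)$ implies $U_j(x)$, and $P(x)\leftrightarrow U_n(x)\vee(U_{n-1}(x)\wedge\chi(x,x))$.

These conditions force $U_j(a)$ to mean that at least $j$ elements $b\ne a$ satisfy $\chi(a,b)$, and they can always be met. Finally, add what is left of $\psi$, under the premise $x=y$. If every $\chi$ is guarded, then all these conditions hold on distinct elements that share no atom. ∎

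### B.2 Proof of Lemma 4.4

Repeating bags turns any countable tree decomposition into a binary one. The automaton checks that each child agrees with its parent on inherited slots. Within each bag, it checks that atoms lie on edges, that condition 2 of Definition 4.2 holds, and that no $f_i$ has a fixed point. It also checks that each announced $I(u)$ contains both or neither of 1 and 2.

At the birth of $u$, it creates an obligation $(u,i)$ for each $i\in I(u)$, and an obligation $(u,\theta)$ if $1\in I(u)$. Each atom $f_i(u,v)$ has a unique highest bag, namely the one in which its ports are not both inherited. There it must cancel a pending obligation $(u,i)$. The obligation $(u,\theta)$ may be cancelled in any bag that displays the required triangle. This is sufficient, because every triangle of a graph lies in some bag.

Each remaining obligation is passed to exactly one child that inherits its port, and none may remain at a leaf. The breakpoint construction [MH84] gives a Büchi condition saying that no obligation stays pending forever. A state consists of a label and two sets of obligations, which gives the stated bound. ∎

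### B.3 Proof of Proposition 4.5

We use two known results. First, emptiness of Büchi tree automata is in PTIME [VW86]. Second, let $y_\delta$ be natural numbers indexed by transitions, and $z_q$ natural numbers indexed by initial states. They count the transitions and roots of a finite family of finite runs iff the following hold [Esp97, VSS05]:

- *flow:* for each state $q$, the number of transitions used with source $q$ equals the number of times that $q$ is used as a root or as a child state;
- *reachability:* each transition used is reachable from a root through transitions used.

Each $n_{\pi,S}$ is a nonnegative linear combination of the $y_\delta$, obtained by counting births.

**(a), finite kits.** Guess which variables are nonzero. Check reachability, nonemptiness and the implications in $(*)$. The rest is an integer program, including the bounds $\sum_{\pi\in\Pi_j,\mathcal P}e_{\pi,\mathcal P}\le1$.

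**(a), arbitrary kits.** Hang the codes along an infinite spine, allowing dummy leaves, so that a family of runs becomes a single run. Guess the set $T$ of transitions that are used infinitely often.

Call a state *live* if it has an accepting run that uses only $T$. For $T'\subseteq T$, call it *$T'$-rich* if some such run has an infinite branch, below every node of which all transitions of $T'$ occur. Both properties reduce to Büchi emptiness in polynomial time. For richness, guess the branch and cycle through $T'$. Advance when the current transition is used on the branch, or when a side subtree is given the obligation to use it.

We claim that a vector $(y_\delta)$ that is infinite exactly on $T$ counts an accepting run iff there are a partition $T_1,\dots,T_s$ of $T$ and a finite prefix of a run such that:

- the prefix uses each $\delta\notin T$ exactly $y_\delta$ times;
- all its open leaves have live states;
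- it has $s$ distinct open leaves whose states are $T_1$-rich, …, $T_s$-rich.

Such a prefix clearly extends to a suitable run. Conversely, König's lemma gives, for each $\delta\in T$, a branch with $\delta$ below every node. Partition $T$ according to the chosen branch. Then cut the run at a depth below all transitions outside $T$, where these branches have separated. This proves the claim.

Guess the partition and the $s$ rich states. Count prefixes by flow and reachability, treating open leaves as extra leaf transitions, of which the $s$ special ones are each used once. Finally, guess which $e_{\pi,\mathcal P}$ are infinite. Each equation of $(*)$ must then have infinite terms on both sides or on neither. Discard those of the first kind, and proceed as in the finite case.

**(b), finite kits.** The flow equations and the equations of $(*)$ are homogeneous. As in [KS88], we compute the largest feasible support. Repeatedly set to zero:

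- variables that vanish in all remaining nonnegative rational solutions, as found by linear programming;
- transitions that are not reachable from the remaining roots through the remaining transitions;
- transitions that give birth to an idle port of 1-type $\pi$, when no $e_{\pi,\mathcal P}$ remains.

No variable used by a finite kit is ever removed. When the process stops, a sum of solutions is positive on all remaining variables. Scaled to integers, it satisfies flow, reachability and $(*)$. So the answer is positive iff some remaining transition reads a required label.

**(b), arbitrary kits.** Call a set $G$ of sorts *stable* if every $(\pi,S)\in G$ meets two conditions. It occurs in an accepted code that uses only sorts of $G$. And there is a partition $\mathcal P$ with $S\in\mathcal P\cup\{\emptyset\}$ such that $(\pi,S')\in G$ for all $S'\in\mathcal P$.

The sorts of any kit form a stable set. The greatest stable set $G$ can be computed by repeated deletion, using emptiness tests. Accept iff some accepted code with sorts in $G$ contains a required label.

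This condition is necessary. If it holds, take infinitely many copies of that code, and of one witness code for each sort of $G$. Set $e_{\pi,\mathcal P}=\infty$ if $(\pi,S)\in G$ for all $S\in\mathcal P$, and $e_{\pi,\mathcal P}=0$ otherwise. This solves $(*)$. ∎

## C Proofs for Section 6: Removing the Guards

### C.1 Proof of Lemma 6.4

We recursively process pairs $(A,J)$ in which the members of $A$ agree on the coordinates in $J$. We start with the whole set and $J=\emptyset$.

If $A$ contains $Z$ disjoint batches for $J$, declare it a cell. Otherwise, move a maximal family of disjoint batches to the remainder. Among the members left, take a maximal set $B$ whose members pairwise differ in every coordinate outside $J$. Then $|B|<b$. Move $B$ to the remainder too.

Each member still left agrees with some member of $B$ on some coordinate outside $J$. These members therefore split into at most $b\ell$ sets, each agreeing on one more coordinate. Process these sets recursively.

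The recursion has depth at most $\ell$, and hence makes at most $K$ calls. Each call produces either one cell or fewer than $bZ$ members of the remainder. ∎
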